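# A Short Proof of the Necessity of Coercivity in Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Hadjisavvas and Schaible proved that a strict coercivity condition is necessary for a variational inequality to have a bounded solution set containing a nontrivial solution. Their map is quasimonotone and upper sign-continuous, has nonempty, convex, w\*-compact values, and is defined on a closed convex subset of a reflexive space. We give a short, self-contained proof that uses no minimax theorem. It holds in every normed space and needs neither closedness of the domain nor convexity of the values. It also shows that the test points in the coercivity condition can be taken arbitrarily close to the solution set. For closed convex domains in reflexive spaces, we add an elementary proof of the accompanying existence theorem.

**Key Words.** Variational inequalities, quasimonotone maps, coercivity conditions, upper sign-continuity, Minty's lemma.

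## 1 Introduction

On an unbounded domain, a variational inequality problem (VIP) is usually solved with the help of a coercivity condition. It is natural to ask whether the condition is also necessary. For pseudomonotone maps and nonempty bounded solution sets, this was answered by Crouzeix (Ref. 1) in finite dimensions and by Daniilidis and Hadjisavvas (Ref. 2) in infinite dimensions.

The quasimonotone case is harder, since a solution need not solve the Minty problem. For single-valued hemicontinuous maps, nontrivial solutions still do, by a lemma of Hadjisavvas and Schaible (Ref. 3). Multivalued upper sign-continuous maps were treated by Bianchi, Hadjisavvas and Schaible (Ref. 4). Their Theorem 4.1, which we take as the main result of that paper, derives coercivity when the solution set is bounded and contains a nontrivial solution. Bianchi and Pini (Ref. 5) obtained results of the same kind for equilibrium problems. The full text of Ref. 5 was not available to us, so our comparison is with the proof in Ref. 4, the simplest one we know.

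That proof argues by contradiction. It applies Sion's minimax theorem twice, and it also needs the fact that all solutions are strong, which is a third minimax statement. It then constructs a solution of large norm on the segment between a nontrivial solution and a point where coercivity fails.

We keep two ideas from Ref. 4: discarding a hyperplane through the nontrivial solution, and using the convexity of Minty inequalities. The simplification has two sources. First, the hyperplane can be obtained by averaging finitely many points, with no minimax theorem. Second, once it is available, the theorem follows from the connectedness of a single convex set, and no linear functional has to be selected at any other point. Reflexivity, closedness of the domain and convexity of the values then become unnecessary.

Section 2 contains the notation and two elementary lemmas. In Section 3 we reprove the existence results of Ref. 4, so that both directions of the characterization are available. The main theorem is in Section 4, and its proof does not use Section 3. Our Theorems 3.1, 3.2 and 4.1 contain the theorems with the same numbers in Ref. 4.

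## 2 Notation and Preliminary Results

Throughout, $X$ is a real normed space, $K\subseteq X$ is nonempty and convex, and $T:K\rightrightarrows X^*$ has nonempty, w\*-compact values. We write $K_r=\{x\in K:\|x\|\le r\}$ and

$$f(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle ,\qquad x\in K,\ y\in X.$$

The function $f(x,\cdot)$ is finite and convex, and $f(x,x+t(y-x))=tf(x,y)$ for $t\ge0$. Since the maximum is attained, the definitions of Ref. 4 take the following form.

The solution set of VIP is

$$S(K)=\{x\in K: f(x,y)\ge0\ \text{ for all } y\in K\}.$$

A point $x\in K$ is a *node* if some $x^*\in T(x)$ satisfies $\langle x^*,y-x\rangle=0$ for all $y\in K$. The set of nodes is denoted by $Z$. The points of $S(K)\setminus Z$ are the *nontrivial solutions*.

The map $T$ is called:

(i) *quasimonotone*, if $f(x,y)>0$ implies $f(y,x)\le0$, for all $x,y\in K$;

(ii) *pseudomonotone*, if $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in K$;

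(iii) *upper sign-continuous* (Ref. 6), if for all $z,b\in K$,

$$\big(f(y,z)\le0\ \text{ for all } y \text{ in the open segment } (z,b)\big)\ \Rightarrow\ f(z,b)\ge0 .$$

To compare (iii) with the usual wording, note that for $y=z+t(b-z)$ with $t\in(0,1)$, the inequality $f(y,z)\le0$ means $\inf_{y^*\in T(y)}\langle y^*,b-z\rangle\ge0$.

The coercivity conditions are:

(C) $\quad\exists n\in\mathbb N:\ \forall x\in K\setminus K_n,\ \exists y\in K_n$ with $f(x,y)\le0$;

(C') $\quad\exists n\in\mathbb N:\ \forall x\in K\setminus K_n,\ \exists y\in K$ with $\|y\|<\|x\|$ and $f(x,y)\le0$;

(C1) $\quad\exists n\in\mathbb N:\ \forall x\in K\setminus K_n,\ \exists y\in K_n$ with $f(x,y)<0$.

Clearly (C1) $\Rightarrow$ (C) $\Rightarrow$ (C').

The first lemma is a standard observation; compare Lemma 3.1 of Ref. 4.

**Lemma 2.1** Let $x\in K\setminus S(K)$ and $y\in K$ satisfy $f(x,y)\le0$. Then every neighborhood of $y$ contains a point $y'\in K$ with $f(x,y')<0$.

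**Proof.** Choose $w\in K$ with $f(x,w)<0$. By convexity, $y'=(1-t)y+tw$ has the required properties for small $t>0$. $\square$

The second is the classical argument of Minty, with an affine set of test points left out.

**Lemma 2.2** Let $T$ be upper sign-continuous, and let $H$ be an affine subset of $X$, possibly empty, with $K\not\subseteq H$. If $z\in K$ satisfies $f(y,z)\le0$ for all $y\in K\setminus H$ in some neighborhood of $z$, then $z\in S(K)$.

**Proof.** Let $b\in K\setminus H$. The segment $[z,b]$ meets $H$ at most once. Hence, for small $s>0$ and $b'=z+s(b-z)$, we have $f(y,z)\le0$ for all $y\in(z,b')$. Upper sign-continuity gives $sf(z,b)=f(z,b')\ge0$.

Now let $b\in K\cap H$, and fix $a\in K\setminus H$. For $t\in(0,1]$ the point $(1-t)b+ta$ lies in $K\setminus H$. The first case and convexity give $0\le(1-t)f(z,b)+tf(z,a)$. Letting $t\to0$, we get $f(z,b)\ge0$. $\square$

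## 3 Coercivity and Existence of Solutions

The existence theorem of Ref. 4 is deduced from a result of Aussel and Hadjisavvas (Ref. 7), which rests on the KKM lemma. We follow their division into a global and a local Minty solution. The KKM principle is known to be elementary for convex sets (Refs. 8, 9). Here we replace it by minimizing a maximum of convex functions, a device familiar from proofs of Helly's theorem (Ref. 10).

**Theorem 3.1** Let $X$ be reflexive, $K$ be nonempty, closed and convex, and $T$ be quasimonotone and upper sign-continuous with nonempty, w\*-compact values. If (C') holds, then $S(K)\ne\emptyset$.

**Proof.** Take $n$ from (C') and $r>n$ with $K_r\neq\emptyset$. The set $K_r$ is weakly compact. The values of $T$ are bounded, so each $f(y,\cdot)$ is continuous and convex. We first find $z\in K_r$ such that

$$f(u,z)\le0\quad\text{for all } u\in K_r \text{ near } z. \tag{1}$$

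If the weakly closed sets $\{v\in K_r:f(y,v)\le0\}$, $y\in K_r$, have a common point, take it as $z$. Otherwise, by compactness, there is a nonempty finite set $F\subseteq K_r$ such that $g_F=\max_{y\in F}f(y,\cdot)$ is positive on the convex hull $\operatorname{co}F$. Choose such an $F$ with the fewest elements, and let $z$ minimize $g_F$ on $\operatorname{co}F$.

Suppose that $f(y_0,z)\le0$ for some $y_0\in F$. Then $G=F\setminus\{y_0\}$ is nonempty and $g_G=g_F$ near $z$. Thus $z$ is a local, hence global, minimizer of the convex function $g_G$ on $\operatorname{co}F$. So $g_G>0$ on $\operatorname{co}G$, against the choice of $F$.

Therefore $f(y,u)>0$ for all $y\in F$ and all $u\in K_r$ near $z$. Quasimonotonicity gives $f(u,y)\le0$ for all $y\in F$, and (1) follows because $z\in\operatorname{co}F$.

By Lemma 2.2, applied to $K_r$ with $H=\emptyset$, we have $z\in S(K_r)$. There is $y\in K$ with $\|y\|<r$ and $f(z,y)\le0$: take $y=z$ if $\|z\|<r$, and use (C') otherwise. If $z\notin S(K)$, Lemma 2.1 yields $y'\in K_r$ with $f(z,y')<0$, which is impossible. $\square$

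**Theorem 3.2** Under the assumptions of Theorem 3.1 on $X$, $K$ and $T$, let $T$ be pseudomonotone. Then (C), (C') and $S(K)\neq\emptyset$ are equivalent.

**Proof.** In view of Theorem 3.1, only the implication from $S(K)\ne\emptyset$ to (C) remains. If $x_0\in S(K)$, then $f(x,x_0)\le0$ for all $x\in K$ by pseudomonotonicity. So (C) holds with $y=x_0$ and any $n\ge\|x_0\|$. $\square$

## 4 Coercivity and Boundedness of the Solution Set

We return to the general setting of Section 2. The next lemma says that a nontrivial solution satisfies the variational inequality strictly outside a hyperplane.

**Lemma 4.1** If $x_0\in S(K)\setminus Z$, then there is a hyperplane $H$ with $K\not\subseteq H$ such that $f(x_0,y)>0$ for all $y\in K\setminus H$.

**Proof.** Let $N=\{y\in K:f(x_0,y)\le0\}$. Given $y_1,\dots,y_m\in N$, their average $\bar y$ lies in $K$, so some $x^*\in T(x_0)$ satisfies $\langle x^*,\bar y-x_0\rangle\ge0$. This number is the average of the nonpositive numbers $\langle x^*,y_i-x_0\rangle$. Hence all of them vanish.

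By w\*-compactness of $T(x_0)$, there is a single $x_0^*\in T(x_0)$ with $\langle x_0^*,y-x_0\rangle=0$ for all $y\in N$. Put $H=\{y\in X:\langle x_0^*,y-x_0\rangle=0\}$. Then $N\subseteq H$, and $K\not\subseteq H$ because $x_0$ is not a node. $\square$

We can now prove the main theorem.

**Theorem 4.1** Let $K$ be a convex subset of a normed space, and let $T$ be quasimonotone and upper sign-continuous with nonempty, w\*-compact values. Suppose that $S(K)\setminus Z\neq\emptyset$.

(i) For every $x\in K\setminus S(K)$ and every $\varepsilon>0$, there is $y\in K$ with $\operatorname{dist}(y,S(K))<\varepsilon$ and $f(x,y)<0$.

(ii) If $S(K)$ is bounded, then (C1) holds with every integer $n>\sup_{u\in S(K)}\|u\|$.

**Proof.** (i) Fix $x_0\in S(K)\setminus Z$ and take $H$ from Lemma 4.1. Put $d=\operatorname{dist}(\cdot,S(K))$ and

$$U=\{y\in K:d(y)<\varepsilon\},\qquad M=\{u\in K: f(y,u)\le0\ \text{ for all } y\in U\setminus H\}.$$

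The set $M$ is convex, and it contains $x_0$ by Lemma 4.1 and quasimonotonicity. Since $U$ is open in $K$, Lemma 2.2 gives $M\cap U\subseteq S(K)$.

Thus, on the connected set $M$, the continuous function $d$ takes the value $0$ and no value in $(0,\varepsilon)$. It follows that $d=0$ on $M$. Hence $M\subseteq U$, and so $M\subseteq S(K)$.

Now let $x\in K\setminus S(K)$. Then $x\notin M$, so $f(y,x)>0$ for some $y\in U$. Quasimonotonicity gives $f(x,y)\le0$, and Lemma 2.1 provides $y'\in U$ with $f(x,y')<0$.

(ii) Apply (i) with $\varepsilon=n-\sup_{u\in S(K)}\|u\|$. No point of $K\setminus K_n$ is a solution, and $U\subseteq K_n$. $\square$

Theorem 4.1 of Ref. 4 is the case of (ii) in which $X$ is reflexive, $K$ is closed and the values of $T$ are convex. Together with Theorem 3.1, we obtain both directions.

**Corollary 4.1** Let $X$ be reflexive, $K$ be nonempty, closed and convex, and $T$ be quasimonotone and upper sign-continuous with nonempty, w\*-compact values. If (C1) holds, then $S(K)$ is nonempty and bounded. The converse holds provided that some solution is not a node.

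**Proof.** Condition (C1) implies both (C') and $S(K)\subseteq K_n$. Now apply Theorem 3.1 for the first assertion and Theorem 4.1(ii) for the second. $\square$

**Remark 4.1** The assumption on nodes cannot be omitted. As observed in Ref. 4, the map $T(x)=-x$ on $[0,+\infty)$ has $S(K)=Z=\{0\}$ and violates (C1).

Finally, the point $y$ in Theorem 4.1(i) cannot always be chosen in the closure of $S(K)$.

**Example 4.1** Let $K=\mathbb R\times[0,+\infty)$, $p=(1,0)$ and $A(u)=u+(0,1)$. Set $T(u)=\{A(u)\}$ for $u\neq p$, and let $T(p)$ be the segment joining $A(p)$ to $(0,-1)$.

For $u,v\in K$, we have $f(u,v)>0$ exactly when $\langle A(u),v-u\rangle>0$. Since $A$ is monotone, $T$ is quasimonotone. It is upper sign-continuous because $A$ is a continuous selection of $T$.

The origin is a nontrivial solution. It is the only solution, since $f(u,0)<0$ for $u\in K\setminus\{0,p\}$ and $f(p,(0,1/2))=-1/2$. Nevertheless, $f(p,0)=0$.
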